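# Disagreements Determine the Value of Data in Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** What must be known about a source and a target to say what their labels are worth? General guarantees for transfer combine a measure of relatedness with the VC dimension, and on a given problem they can be off by that dimension.

We show that, under label noise, it suffices to know how often *pairs* of classifiers disagree. For every class, of finite or infinite dimension, pairwise disagreements determine the minimax target error from $n_P$ source and $n_Q$ target labels. This holds up to a factor $2$ in the error, and up to a factor in the sample sizes that depends only on the noise level. Disagreements also suffice for learning: any learner that knows the marginals is matched, at every ground truth, by one that knows only the disagreements to accuracy of order $1/(n_P+n_Q)$.

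Without noise, pairs do not suffice. Knowing the disagreement patterns of $k$ classifiers at a time costs a factor $\Theta(1+n_P/k^2)$ in source labels, at constant accuracy, and no additional target labels.

## 1 Introduction

Hanneke and Kpotufe [12] asked how small the target error can be made with $n_P$ labels from a source $P$ and $n_Q$ labels from a target $Q$. They gave the answer in the worst case over problems with a given transfer-exponent and VC dimension $d$. For one class $\mathcal H$ and one pair of marginals, that answer can be far off. Two sources can have the same exponent toward the same target, while one needs a constant number of labels and the other needs order $d$ (Theorem 1). When $d$ exceeds the sample size, this gap decides whether transfer is possible at all.

We therefore ask which features of $P_X,Q_X$ determine the value of their labels. Transfer-exponents and the $\mathcal H\Delta\mathcal H$-divergence examine classifiers two at a time. In ordinary learning, metric entropy justifies this. That justification does not extend to transfer, where an optimal learner may never learn the source task. It may extract what the target needs from an arbitrary statistic of the sample, whose law involves many classifiers jointly.

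Our main result is that pairs nevertheless suffice when labels are noisy. Suppose labels are flipped with probability $\eta$, and let $\sigma^2=4\eta(1-\eta)$. The following hold with no assumption on the size or shape of $\mathcal H$.

- **Minimax rates.** The minimax error is captured by a Gaussian functional of $Q_X(h\ne h')$ and the pooled disagreement $n_PP_X(h\ne h')+n_QQ_X(h\ne h')$. The upper and lower bounds differ by a factor $2$ in error and $\sigma^{-2}$ in sample size. (Theorem 5)

- **Value of unlabeled data.** Full knowledge of the marginals is worth at most a factor $\sigma^{-2}$ in labels, and $4$ in error, over knowledge of disagreements to accuracy $\sigma^2/(12(n_P+n_Q))$. This holds for each learner and each ground truth, so adaptive guarantees are preserved. The order $1/(n_P+n_Q)$ cannot be relaxed. (Theorems 4 and 1)

- **Effective sample size.** If a transfer-exponent $\bar\gamma$ holds for *averages* of classifiers, then any target-only learner can be run as if it had order $n_Q+n_P^{1/\bar\gamma}$ target labels. The condition is necessary if the conversion is to hold for independent copies of the problem as well. (Theorems 4 and 3)

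- **Low noise.** Knowing disagreements of order $k$, rather than the source marginal, costs a factor of order $1+\min\{n_P,\sigma^{-2}\}/k^2$ in source labels. This is tight. For clean labels, order $k\asymp\sqrt{n_P}$ is thus necessary and sufficient to lose only a constant. (Theorems 6 and 2)

Excess error is measured against the Bayes classifier, so misspecified classes are not covered. The learners come from a minimax argument and are not claimed to be efficient.

**Related Work.** The exponents of [12] and the later weak and strong moduli of transfer [13] give rates that are tight over families of problems. Like the divergence bounds of [2, 19], they pay for the complexity of $\mathcal H$. Finer rates are known for particular structures, such as ellipsoids [20] and smoothness classes [22]. For $P=Q$, metric entropy governs learning under a fixed marginal [3, 4]. The closest dimension-free results for arbitrary classes come from sample-based property testing [5, 10]. They describe what can be tested under the uniform distribution, rather than how the answer varies with the marginal.

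Equivalence to a Gaussian experiment in Le Cam's sense holds for smooth regression functions [6, 11] and can fail for rough ones [7]. Theorem 5 gives up constant factors, but needs neither smoothness nor asymptotics. Universality over noise channels is known asymptotically in low-rank estimation [15].

Our proof exchanges observations one at a time. This idea comes from the *less noisy* order of Körner and Marton [14], its $\chi^2$ characterization [18], and its uses in reconstruction problems [1, 21]. With known marginals and no approximation error, that theory already gives the corresponding comparison of mutual informations. What we add is that the marginals may be unknown, and that errors in the disagreements only multiply the risk. We also obtain the sharp dependence on the order $k$. Valuing a label by its reduction of variance is standard in active learning [9]. Stability under entrywise changes of a covariance appears in [8], and our use of Chebyshev polynomials follows approximate inclusion–exclusion [16].

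## 2 Setup and Definitions

Inputs lie in a standard Borel space $\mathcal X$, and labels in $\{\pm1\}$. All measures on $\mathcal X$ are assumed to have densities with respect to one fixed probability measure $\mathfrak m$. This is no restriction when $\mathcal X$ is countable.

A *model* is any family $\{f_\theta\}_{\theta\in\Theta}$ of measurable regression functions $f_\theta(x)=\mathbb E_\theta[Y\mid X=x]$. Each input carries a tag recording whether it came from the source or the target, so $P_{Y|X}\ne Q_{Y|X}$ is allowed. Classifiers in $\mathcal H$ ignore the tag.

**Definition 1.** A **design** is a finite measure $\mu$ on $\mathcal X$, with total mass $|\mu|$. A sample from $\mu$ consists of a Poisson$(|\mu|)$ number of i.i.d. inputs from $\mu/|\mu|$, labeled independently according to $f_\theta$.

The two-sample problem has design $n_PP_X+n_QQ_X$. Poisson sizes are a convenience. By Poisson tail bounds, one can pass between Poisson and fixed sizes by replacing each nonzero size $n$ with $O(n+\log(1/\epsilon))$ and adding $\epsilon$ to the risk.

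**Definition 2.** A **learner** is a measurable function $T(S,x)\in[0,1]$, the probability of predicting $+1$ at $x$ after seeing the sample $S$. Its **risk** is the expected excess error
$$\mathcal E_\theta(T;\mu)=\mathbb E_S\int |f_\theta(x)|\cdot\big|T(S,x)-\mathbb 1\{f_\theta(x)>0\}\big|\,Q_X(dx).$$
We call $Q_X$ the *test marginal* in this formula. The minimax risk is $\mathcal E^*(\mu)=\inf_T\sup_\theta\mathcal E_\theta(T;\mu)$.

**Distributional Conditions.** The first condition says that the labels of a design $\mu$ are noisy.

**(N)** For every $\theta$, we have $1-f_\theta^2\ge\sigma^2$ almost everywhere under $\mu$.

The second is the main special case.

**(CN)** $\Theta=\mathcal H$ is a class of classifiers, and labels are flipped with a constant probability $\eta<1/2$. Thus $f_h=bh$ with $b=1-2\eta$, and (N) holds with $\sigma^2=1-b^2$.

## 3 Disagreements between Designs

Write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu)$.

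**Definition 3.** For designs of equal mass, let
$$\operatorname{dist}(\nu,\nu')=\sup_{\theta,\theta'}\big|\langle f_\theta,f_{\theta'}\rangle_\nu-\langle f_\theta,f_{\theta'}\rangle_{\nu'}\big|.$$

Suppose every $f_\theta$ is a mixture of classifiers from $\mathcal H\cup-\mathcal H$. Since $\langle h,h'\rangle_\nu=|\nu|-2\nu(h\neq h')$, we have
$$\operatorname{dist}(\nu,\nu')\le 2\sup_{h,h'\in\mathcal H}|\nu(h\ne h')-\nu'(h\ne h')|.\tag{1}$$
This covers (CN), even with $\eta$ unknown. It also covers input-dependent noise such as monotone single-index models, which are mixtures of halfspaces.

The next notion is asymmetric. An **ensemble** is a finite convex combination of the functions $f_\theta$.

**Definition 4.** The **deficit** of $\nu$ relative to $\mu$ is
$$\operatorname{def}(\mu,\nu)=\sup_{g_0,g_1\text{ ensembles}}\Big(\|g_1-g_0\|_\mu^2-\|g_1-g_0\|_\nu^2\Big)\ \ge 0 .$$
We call $\bar\gamma\ge1$ an **ensemble transfer-exponent** from $P$ to $Q$, with constant $\bar C$, if $\|g_1-g_0\|_{Q_X}^{2\bar\gamma}\le \bar C\|g_1-g_0\|_{P_X}^2$ for all ensembles.

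Under (CN), taking single classifiers shows that $\bar\gamma$ is also a marginal transfer-exponent $\gamma$ in the sense of [12]. That is, $Q_X(h\ne h^*)^\gamma\le C_\gamma P_X(h\neq h^*)$ for all $h$.

**Proposition 1** (From $\bar\gamma$ to the deficit)**.** *Let $\tilde n_P=(n_P/\bar C)^{1/\bar\gamma}$. Then $\operatorname{def}\big((n_Q+\tilde n_P)Q_X,\ n_PP_X+n_QQ_X\big)\le1$.*

*Proof.* For $\Delta=g_1-g_0$, we have $\tilde n_P\|\Delta\|_{Q_X}^2\le(n_P\|\Delta\|_{P_X}^2)^{1/\bar\gamma}\le1+n_P\|\Delta\|_{P_X}^2$. ∎

**Definition 5.** Marginals $P_X,P_X'$ **match to order $k$** if they give the same integral to $f_{\theta_1}\cdots f_{\theta_j}$ for all even $j\le k$ and all $\theta_1,\dots,\theta_j$.

Under (CN), this says that each pattern of agreements among any $k$ classifiers has the same probability under both marginals.

### 3.1 Examples and relation to other discrepancies

**Example 1.** (Little overlap) Let $\mathcal H$ be the decision trees of depth $t$ on $\{\pm1\}^M$, under (CN). Let $Q_X$ be uniform, and let $P_X$ be $2t$-wise uniform. Such a source can be supported on $M^{O(t)}$ points, so density ratios are uninformative. The event $h\ne h'$ is decided by a tree of depth $2t$, so the marginals match to order $2$. Hence $\bar\gamma=\bar C=1$.

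**Example 2.** (Linear scores) Let $f_\theta(x)=\langle\theta,\phi(x)\rangle$ for a feature map $\phi$ of any dimension. The set $\Theta$ is arbitrary, and may consist of sparse vectors or low-rank matrices. A design enters Definitions 3 and 4 only through $n_P\Sigma_P+n_Q\Sigma_Q$, where $\Sigma$ denotes the second moment of $\phi$. If $\Sigma_Q\preceq \bar C\Sigma_P$, then $\bar\gamma=1$. Our results apply even when the sample is too small for its empirical second moment to resemble $\Sigma$.

**Example 3.** (Vanishing density) Let $Q_X$ be uniform on $[0,1]$, and let $P_X$ have density $\gamma t^{\gamma-1}$ with $\gamma\geq1$. Suppose both share the regression function. Among functions $0\le\Delta^2\le4$ with a given $Q_X$-integral, the $P_X$-integral is smallest for $4\cdot\mathbb 1_{[0,t]}$. Hence $\bar\gamma=\gamma$, with $\bar C=4^{\gamma-1}$.

## 4 Lower-Bounds

The three results of this section show that the hypotheses of Section 5 have the right form. They are proved in Appendix A. The first shows that disagreements must be known to additive accuracy of order $1/n$, and that constant relative accuracy is not enough.

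**Theorem 1** (Accuracy)**.** *Assume (CN), and fix $\kappa\in(0,1/2]$ and an integer $M\ge8$. There exist a class of $2M$ classifiers, a target $Q_X$, and two sources $P_X,P_X'$, both with $\gamma=1$ and $C_\gamma\le4$, such that*
$$|P_X'(h\ne h')-P_X(h\ne h')|\le\kappa P_X(h\ne h')\quad\text{for all }h,h',$$
*and*
$$\mathcal E^*(nP_X')\le e^{-(1-\sigma)\kappa n}\ \text{ for all }n,\qquad \mathcal E^*(nP_X)\ge b/4\ \text{ for }n\le\ln(M/4).$$

The class has VC dimension of order $\log M$. A notion of relatedness that is insensitive to constant-factor changes in disagreements must therefore lose a factor of order $d$ on some problem.

The second result shows that, at low noise, even exact disagreements leave the sample complexity undetermined.

**Theorem 2** (Order)**.** *Assume (CN) with $0\le\eta\le1/4$. Fix $k\ge2$ and $n\ge2^{16}$, and let $L=\min\{n,\sigma^{-2}\}$. There exist a finite class, a target, and two sources that match to order $k$, such that*
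$$\mathcal E^*(nP_X)\le b/100,\qquad \mathcal E^*(n'P_X')\ge b/5\quad\text{for all }n'\le 2^{-17}\,nL/k^2 .$$

The third result concerns the deficit. Let $\Theta_K$ be the model made of $K$ independent copies of the problem and one test point $x_0$. Its inputs are $(\mathcal X\times[K])\cup\{x_0\}$, and its parameters are $(\theta_1,\dots,\theta_K,s)$ with $s\in\{0,1\}$. The regression function equals $f_{\theta_i}$ on copy $i$ and $2s-1$ at $x_0$. Let $\mu_K$ be $\mu$ spread uniformly over the copies. Passing to copies cannot increase a deficit, since the defining difference is averaged over them.

**Theorem 3** (Necessity of a small deficit)**.** *Let $\nu$ satisfy (N) with $\sigma>0$. Suppose that for every $K$ and every learner $T$ on $\Theta_K$, some learner $T'$ satisfies $\mathcal E(T';\nu_K)\le A\cdot\mathcal E(T;\mu_K)$ at all parameters, with test marginal $\delta_{x_0}$. Then*
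$$\operatorname{def}(\mu,4\nu/\sigma^2)\le8\ln(2A).$$

## 5 Upper-Bounds

We need two lemmas. The first is a standard form of the minimax theorem.

**Lemma 1.** *Let $\{R_i\}$ be any family of risks as in Definition 2, each with its own parameter, design and test marginal. Let $\{r_i\}$ be real numbers. Suppose that for every finitely supported probability vector $\pi$, some learner has $\sum_i\pi_iR_i(T)\le\sum_i\pi_ir_i$. Then one learner has $R_i(T)\le r_i$ for all $i$.*

*Proof.* All laws of $(S,x)$ are dominated by one probability measure built from $\mathfrak m$. The learners form a convex weak\*-compact subset of the corresponding $L_\infty$, on which each $R_i$ is affine and continuous. For finitely many indices, the claim follows by separating the compact convex set of risk vectors from the orthant $\{v:v_i\le r_i\}$. The finite intersection property gives the general case. ∎

The second lemma computes the value of one more label. Let $\omega$ be a random variable with finitely many values, and let $J=J(\omega)$ be real. Given $\omega$, draw two independent Poisson samples of mean sizes $sn$ and $tn'$. Their labeled points have laws $\Pi_\omega$ and $\Pi'_\omega$ respectively. Set
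$$B(s,t)=\mathbb E\operatorname{Var}(J\mid\text{both samples}).$$
We write $\mathsf E,\mathsf{Var},\mathsf{Cov}$ for moments conditional on both samples.

**Lemma 2.** *The function $B$ is smooth, with $\partial_sB=-\mathbb EV$ and $\partial_tB=-\mathbb EV'$. Here $V=n\,\mathsf{Var}(\mathsf E[J\mid Z])$ for one further point $Z\sim\Pi_\omega$, and $V'$ is defined likewise from $n'$ and $Z'\sim\Pi'_\omega$. For every bounded $u$, possibly depending on the samples,*
$$V'\ge n'\big(2\,\mathsf{Cov}(J,u(Z'))-\mathsf E\,u(Z')^2\big).\tag2$$
*If $\Pi_\omega$ has regression function $f_\omega$ and a marginal $\mu/n$ that does not depend on $\omega$, then, with $0/0=0$,*
$$V=\int\frac{c^2}{1-g^2}\,d\mu,\qquad\text{where } c(x)=\mathsf{Cov}(J,f_\omega(x)),\quad g(x)=\mathsf Ef_\omega(x).\tag3$$

*Proof.* Let $B_{ij}$ be the expected posterior variance given exactly $i$ and $j$ points. Then $B$ is a Poisson average of the bounded array $(B_{ij})$. So it is smooth, and $\partial_sB$ is $n$ times the Poisson average of $B_{i+1,j}-B_{ij}$. By the law of total variance, this equals $-\mathbb EV$. The same argument applies to $t$.

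For (2), let $\psi=\mathsf E[J\mid Z']$. Then
$$2\,\mathsf{Cov}(J,u)-\mathsf Eu^2\le2\,\mathsf{Cov}(\psi,u)-\mathsf{Var}(u)\le\mathsf{Var}(\psi).$$

For (3), the new input $X$ is independent of $\omega$. Given $X=x$, the label takes two values, so the regression of $J$ on $Y$ is linear. Its variance is $\mathsf{Cov}(J,Y\mid x)^2/\mathsf{Var}(Y\mid x)=c(x)^2/(1-g(x)^2)$. ∎

The idea of the main proof is now visible. However complicated a learner is, the gain from its *next* noisy label is within a factor $\sigma^{-2}$ of $\|c\|^2$. This is a quadratic form in the pairwise correlations. Moreover, the statistic $yc(x)$ collects that gain under any marginal with nearly the same correlations.

**Theorem 4** (Exchange of designs)**.** *Let $\mu$ satisfy (N) with $\sigma>0$, let $\nu$ be any design, and let $\kappa\ge0$. For every learner $T$ there is a single learner $T'$ such that*
$$\mathcal E_\theta(T';\nu')\ \le\ 2\exp\!\Big(\tfrac14\operatorname{def}(\mu/\sigma^2,\nu)+3\kappa\Big)\cdot\mathcal E_\theta(T;\mu).$$
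*This holds simultaneously for all $\theta\in\Theta$, all test marginals, and all designs $\nu'$ with $|\nu'|=|\nu|$ and $\operatorname{dist}(\nu,\nu')\le\kappa$.*

Taking $\nu=\mu/\sigma^2$ and $\kappa=1/6$, and using (1), gives the following.

**Corollary 1** (Disagreements suffice)**.** *Assume (N) with $\sigma>0$, and suppose each $f_\theta$ is a mixture of classifiers from $\mathcal H\cup-\mathcal H$. Let $T$ be any learner that uses $n_P$ and $n_Q$ labels from marginals $P_X,Q_X$. Consider all marginals $P_X',Q_X'$ whose pairwise disagreements are within $\sigma^2/(12(n_P+n_Q))$ of those of $P_X,Q_X$. One learner, given $n_P/\sigma^2$ and $n_Q/\sigma^2$ labels from any such pair, has at most $4$ times the risk of $T$, at every $\theta$ and every test marginal.*

The quantity in the corollary is half the $\mathcal H\Delta\mathcal H$-divergence [2]. As [12] shows, such divergences can be pessimistic between a source and a target. Between two sources, and at scale $1/n$, this divergence controls their value toward every target.

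**Remark 1** (Effective source sample size)**.** By Proposition 1, any learner that uses $\sigma^2(n_Q+\tilde n_P)$ target labels is matched, within a factor $2e^{1/4}<3$, by one that uses $n_P$ source and $n_Q$ target labels. In [12], effective sample size is a way of reading a minimax rate. Here it applies to each learner separately. Conversely, suppose that for all $n_P$, one can replace order $n_P^{1/\bar\gamma}$ target labels by $n_P$ source labels in the sense of Theorem 3, with a fixed $A$. Choosing $n_P=\|g_1-g_0\|_{P_X}^{-2}$ there, or letting $n_P\to\infty$ if this norm vanishes, shows that $\bar\gamma$ is an ensemble exponent.

*Proof of Theorem 4.* Put $\Gamma=\frac14\operatorname{def}(\mu/\sigma^2,\nu)+3\kappa$.

*Reduction to one binary question.* By Lemma 1, it suffices to treat a finitely supported prior $\pi$ on triples $\omega=(f_\omega,\nu_\omega,Q_\omega)$. Here $\nu_\omega$ is an admissible design, and $Q_\omega$ is a test marginal with density $q_\omega$.

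For a test input $z$, let $m(z)=\sum_\omega\pi_\omega q_\omega(z)|f_\omega(z)|$. When $m(z)>0$, give $\omega$ the prior proportional to the summands, and let $J=\mathbb 1\{f_\omega(z)>0\}$. The $\pi$-average risk of a learner is the integral, against $m(z)\,\mathfrak m(dz)$, of its probability of guessing $J$ wrongly.

Apply Lemma 2 to this prior, with the first sample drawn from $s\mu$ and the second from $t\nu_\omega$. For $p\in[0,1]$ we have $p(1-p)\le\min\{p,1-p\}\le2p(1-p)$. So $T$ errs with probability at least $B(1,0)$, while the Bayes rule for the second sample errs with probability at most $2B(0,1)$. The Bayes rule is measurable in $z$, because the prior is finite. It remains to show that
$$B(0,1)\le e^{\Gamma}B(1,0).\tag4$$

*Comparing the values of one label.* Fix both samples, and let $p_\omega$ be the posterior weights. Put $a_\omega=p_\omega(J(\omega)-\mathsf EJ)$. Then
$$c=\sum_\omega a_\omega f_\omega,\qquad\sum_\omega a_\omega=0,\qquad\|a\|_1^2=(\mathsf E|J-\mathsf EJ|)^2\le\mathsf{Var}(J).$$
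Separating the positive and negative weights gives $c=\frac12\|a\|_1(g_1-g_0)$ for two ensembles $g_0,g_1$. By (N), $1-g^2\ge\sigma^2$ almost everywhere under $\mu$. Hence (3) gives
$$V\le\|c\|_\mu^2/\sigma^2\le\|c\|_\nu^2+\tfrac14\operatorname{def}(\mu/\sigma^2,\nu)\,\|a\|_1^2 .$$

For the second sample, the marginal depends on $\omega$, so we use (2) with $u(x,y)=yc(x)$. We have
$$|\nu|\,\mathsf{Cov}(J,u(Z'))=\sum_{\omega,\omega'}a_\omega a_{\omega'}\langle f_\omega,f_{\omega'}\rangle_{\nu_\omega}\ge\|c\|_\nu^2-\kappa\|a\|_1^2,$$
$$|\nu|\,\mathsf E\,u(Z')^2=\sum_\omega p_\omega\|c\|^2_{\nu_\omega}\le\|c\|_\nu^2+\kappa\|a\|_1^2 .$$
Thus $V'\ge\|c\|_\nu^2-3\kappa\|a\|_1^2$. Combining the two bounds gives $V-V'\le\Gamma\,\mathsf{Var}(J)$.

*Interpolation.* By Lemma 2,
$$\frac{d}{dt}B(1-t,t)=\mathbb E[V-V']\le\Gamma\,B(1-t,t).$$
Integrating over $[0,1]$ gives (4). ∎

**The minimax rate.** The same argument replaces labels by Gaussian noise. Assume (CN), and define the pooled disagreement
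$$D(h,h')=4b^2\big(n_PP_X(h\ne h')+n_QQ_X(h\ne h')\big).$$
Given a finitely supported prior $\pi$ on $\mathcal H$, draw $h\sim\pi$. Independently draw a centered Gaussian process $W$ with $\mathbb E(W_{h'}-W_{h''})^2=D(h',h'')$. Then draw $h'$ with probability proportional to
$$\pi(h')\exp\big(W_{h'}-D(h,h')/2\big).$$
Define $\mathcal G(D)=\sup_\pi\mathbb E\,Q_X(h\ne h')$. This quantity involves the class and the marginals only through pairwise disagreements.

**Theorem 5** (Minimax rate for every class and pair of marginals)**.** *Under (CN) with $\eta>0$,*
$$\tfrac b2\,\mathcal G(D/\sigma^2)\ \le\ \mathcal E^*(n_PP_X+n_QQ_X)\ \le\ b\,\mathcal G(D).$$

The proof is in Appendix B.

**Remark 2** (Form of the rate)**.** The functional $\mathcal G$ is variational, and we do not have a closed form for it. By Theorem 1, it cannot be replaced by a quantity that is stable under constant-factor distortions of $D$, as exponents and covering numbers are.

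**Low noise.** Theorem 4 degenerates as $\sigma\to0$. Disagreements of higher order make up for this, at the rate allowed by Theorem 2.

**Theorem 6** (Disagreements of order $k$)**.** *Let $P_X$ satisfy (N), where now $\sigma=0$ is allowed. Fix $k\ge2$, $n_P\ge1$ and $\epsilon\in(0,1/2)$. Put*
$$L=\min\{n_P,\sigma^{-2}\},\qquad n'=Cn_P\,(1+L/k^2)\log(1/\epsilon),$$
*for a universal constant $C$. For every learner $T$ there is a single learner $T'$ such that*
$$\mathcal E_\theta(T';n'P_X'+n_QQ_X)\le8\,\mathcal E_\theta(T;n_PP_X+n_QQ_X)+\epsilon$$
*for all $\theta$ and all $P_X'$ that match $P_X$ to order $k$.*

The proof, in Appendix B, approximates the weight $1/(1-g^2)$ in (3) by a polynomial. In particular, for clean labels, pairwise disagreements determine the source sample complexity up to squaring, and by Theorem 2 no better.

## 6 Minimizing Sampling Cost

We now return to the cost problem of [12]. Assume (CN) with a known $\eta>0$. Let $\mathfrak c_P,\mathfrak c_Q:[0,\infty)\to[0,\infty)$ be increasing concave costs. A *plan* is a pair of nonnegative integers with $n_P+n_Q\le N$, for a given cap $N$.

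**Definition 6.** The **optimal cost** $\mathfrak c^*$ is the minimum of $\mathfrak c_P(n_P)+\mathfrak c_Q(n_Q)$ over plans with $\mathcal E^*(n_PP_X+n_QQ_X)\le\epsilon$. We assume that such a plan exists.

This is the cost paid by a learner who knows the actual marginals. It can be smaller by a factor of order $d$ than the worst-case cost for their exponent.

**Procedure.** We are given estimates of all pairwise disagreements under $P_X$ and $Q_X$, accurate to within $\kappa=\min\{\epsilon,\sigma^2/(24N)\}$. For a class of VC dimension $d$, empirical frequencies on $O((d+\log(1/\delta))/\kappa^2)$ unlabeled points have this accuracy with probability $1-\delta$.

> **Algorithm 1**
>
> 1. Let $\mathcal C$ be the set of pairs of marginals whose disagreements are within $\kappa$ of the estimates.
> 2. Call a plan *safe* if some learner, with samples of mean sizes $n_P/\sigma^2$ and $n_Q/\sigma^2$, has risk at most $9\epsilon$ for every $h\in\mathcal H$ and every pair in $\mathcal C$.
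> 3. Buy these samples for the cheapest safe plan, and run its learner.

**Theorem 7** (Near-optimal cost for the actual marginals)**.** *Algorithm 1 has risk at most $9\epsilon$ and expected cost at most $\mathfrak c^*/\sigma^2$.*

The proof is in Appendix C.

## A Lower-Bounds Proofs

We first record standard facts on testing between two regression functions $g_0,g_1$ under a design $\mu$. The Hellinger affinity of the two sample laws is $\alpha=\exp(-\int H\,d\mu)$, where
$$H=\frac14\sum_{y=\pm1}\Big(\sqrt{1+yg_1}-\sqrt{1+yg_0}\Big)^2 .$$
Both errors of the likelihood ratio test are at most $\alpha$. The Bayes error under equal priors lies in $[\alpha^2/4,\alpha/2]$.

Let $\bar g=(g_0+g_1)/2$. The quantity $(\sqrt{1+yg_1}+\sqrt{1+yg_0})^2$ lies between $2(1+y\bar g)$ and $4(1+y\bar g)$. Therefore
$$\frac{(g_1-g_0)^2}{8(1-\bar g^2)}\le H\le\frac{(g_1-g_0)^2}{4(1-\bar g^2)}.\tag5$$

**Proof of Theorem 1.**

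*Construction.* On $\{\pm1\}^M$, let $h_{s,j}(x)=sx_j$ for $s=\pm1$ and $j\in[M]$. Let $Q_X$ be the point mass at the all-ones vector $\mathbf 1$, so that the task is to find $s$. Let $P_X$ be uniform, and let $P_X'=(1-\kappa)P_X+\kappa\delta_{\mathbf 1}$.

Opposite classifiers disagree everywhere. Any other two distinct classifiers disagree with probability $1/2$ under $P_X$ and $(1\pm\kappa)/2$ under $P'_X$. This gives the claims on disagreements and on $\gamma,C_\gamma$.

*The source $P_X'$.* Use only the labels at $\mathbf 1$. There $g_0=-b$ and $g_1=b$, so $H=1-\sigma$. The likelihood ratio test errs with probability at most $e^{-(1-\sigma)\kappa n}$.

*The source $P_X$.* Take $j$ uniform. Given $s$, the likelihood ratio against uniformly random labels is $\frac1M\sum_j\prod_i(1+bsY_iX_{ij})$. Its second moment under random labels is $1+(e^{nb^2}-1)/M\le5/4$. So each of the two mixtures is within total variation $1/4$ of random labels, and they are within $1/2$ of each other. The Bayes error is at least $1/4$, and the risk is $b$ times the error. ∎

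**Proof of Theorem 2.**

*Matching moments.* Let $a=1/\cosh(1/k)$, and let $m_i=a\cos(i\pi/k)$ for $0\le i\le k$. Lagrange interpolation gives weights $\ell_i$ such that $p(1)=\sum_i\ell_ip(m_i)$ for every polynomial $p$ of degree at most $k$. Since $1$ lies to the right of all nodes, $\ell_i$ has sign $(-1)^i$.

Taking $p=1$ gives $\sum_i\ell_i=1$. Taking $p=\mathsf T_k(\cdot/a)$, where $\mathsf T_k$ is the Chebyshev polynomial, gives $\sum_i|\ell_i|=\cosh1$. Put $Z=(1+\cosh1)/2<4/3$, and define
$$\xi=\frac1Z\Big(\delta_1+\sum_{\ell_i<0}|\ell_i|\delta_{m_i}\Big),\qquad\xi'=\frac1Z\sum_{\ell_i>0}\ell_i\delta_{m_i}.$$
These are probability measures with the same first $k$ moments. We have $\xi(\{1\})\ge3/4$. On the support of $\xi'$,
$$\frac{m^2}{1-m^2}\le\frac1{\sinh^2(1/k)}\le k^2 .\tag6$$

*Construction.* Let $\zeta=256/\sqrt{nL}\le1$. A source input is a pair $(m,z)$. Here $m\sim\xi$ under $P_X$, and $m\sim\xi'$ under $P_X'$. Given $m$, the coordinates $z_{s,j}\in\{\pm1\}$, for $s\in\{0,1\}$ and $j\in[M]$, are independent with means $(1-s\zeta)m$.

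Let $h_{s,j}(m,z)=z_{s,j}$. The target is a single further point $x_0$, with $h_{s,j}(x_0)=2s-1$. Given $m$, the joint law of any $k$ classifiers is a polynomial in $m$ of degree at most $k$. Hence the two sources match to order $k$.

*The source $P_X$.* Keep only the labels of inputs with $m=1$. They are independent, with mean $b(1-s\zeta)$. Here $1-\bar g^2\le\sigma^2+\zeta\le257/L$. By (5) and $b\ge1/2$,
$$-\ln\alpha\ \ge\ \frac{3n}4\cdot\frac{b^2\zeta^2L}{8\cdot257}\ >\ 5 .$$
So the error is below $1/100$.

*The source $P_X'$.* Take $j$ uniform. Fix the sample size and the first components $m^{(i)}$ of the inputs. Given $s$ and the inputs, a label vector $y$ has probability
$$\frac1M\sum_{j=1}^M\prod_i\frac{1+by_iz^{(i)}_{s,j}}2 .$$
The summands are bounded and i.i.d. As $M\to\infty$, this average therefore converges in $L_1$ to $\prod_i\frac12\big(1+by_i(1-s\zeta)m^{(i)}\big)$. Sum over $y$ and apply dominated convergence. The total variation between the mixture and the sample law with regression function $b(1-s\zeta)m$ tends to $0$.

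For these two regression functions, the KL-divergence per point is at most the $\chi^2$-divergence. By (6), this is at most $b^2\zeta^2m^2/(1-b^2m^2)\le\zeta^2k^2$. At $n'=2^{-17}nL/k^2$, the total KL-divergence is thus at most $1/2$. By Pinsker's inequality, the Bayes error is at least $1/4$. For $M$ large enough, the Bayes error between the mixtures is at least $1/5$. Smaller $n'$ can only increase it. ∎

**Proof of Theorem 3.** Fix ensembles $g_0,g_1$. Draw $s$ uniformly, and draw $\theta_1,\dots,\theta_K$ i.i.d. from the weights that define $g_s$. Apply the hypothesis with $T$ the Bayes learner. The Bayes error for $s$ under $\nu_K$ is then at most $A$ times the Bayes error under $\mu_K$.

The probability that two sample points fall in the same copy tends to $0$ as $K\to\infty$. Outside this event, the labels are independent with means $g_s(X_i)$. So the two Bayes errors converge to those of testing $g_0$ against $g_1$ under $\nu$ and under $\mu$. By (5) and (N),
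$$\frac14\exp\Big(-\frac{\|g_1-g_0\|_\nu^2}{2\sigma^2}\Big)\le\frac A2\exp\Big(-\frac{\|g_1-g_0\|_\mu^2}8\Big).$$
Taking logarithms gives the claim. ∎

## B Upper-Bounds Proofs

**Proof of Theorem 5.** Let $\mu=n_PP_X+n_QQ_X$, so that $D(h,h')=\|f_h-f_{h'}\|_\mu^2$. Fix a finitely supported prior and a test input $z$, and let $J=\mathbb 1\{h(z)=1\}$.

Besides a sample from $s\mu$, observe the process $U_t=tf_h+\mathsf W_t$ up to time $t$. Here $\mathsf W$ is a standard Brownian motion on the finite-dimensional span of the relevant $f_h$ in $L_2(\mu)$. Let $B_z(s,t)$ be the expected posterior variance of $J$.

By the filtering equation for a finite-valued parameter [17], the posterior weights satisfy
$$dp_h=p_h\,\langle f_h-g,\,d\widetilde{\mathsf W}_t\rangle_\mu,$$
where $g$ is the posterior mean and $\widetilde{\mathsf W}$ is the innovation Brownian motion. So $\mathsf EJ$ is a bounded martingale with quadratic variation $\|c\|_\mu^2\,dt$. Together with the proof of Lemma 2, this gives
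$$\partial_tB_z=-\mathbb E\|c\|_\mu^2,\qquad\partial_sB_z=-\mathbb E\int\frac{c^2}{1-g^2}\,d\mu .$$
Both derivatives are continuous, by dominated convergence.

Since $\sigma^2\le1-g^2\le1$, the function $B_z(1-t,t)$ is nondecreasing and $B_z(1-t,t/\sigma^2)$ is nonincreasing. Therefore
$$B_z(0,\sigma^{-2})\le B_z(1,0)\le B_z(0,1).$$
The Bayes risk under $\mu$ lies between $b$ and $2b$ times $\int B_z(1,0)\,Q_X(dz)$.

Finally, given the Gaussian observation alone and the truth $h$, the posterior weight of $h'$ is proportional to
$$\pi(h')\exp\big(\langle\mathsf W_t,f_{h'}\rangle_\mu-tD(h,h')/2\big).$$
This is the law in the definition of $\mathcal G(tD)$. Given the observation, $h$ and $h'$ are i.i.d., so $\mathbb P(h(z)\ne h'(z))=2B_z(0,t)$. By Lemma 1, $\mathcal E^*$ is the supremum of the Bayes risks over finitely supported priors. Taking this supremum proves the theorem. ∎

**Proof of Theorem 6.** By Lemma 1, it suffices to treat finitely many parameters $\theta$ and finitely many marginals $P_X'$.

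*A polynomial weight.* Let $r=\max\{1,\lfloor k/4\rfloor\}$, so that $r\ge k/7$. Let $a=1/\cosh(1/r)$, and define
$$R(g)=\frac{\mathsf T_r(g/a)^2}{\cosh^2 1},\qquad q(g)=\frac{1-R(g)}{1-g^2}.$$
Since $R$ is even and $R(\pm1)=1$, the function $q$ is an even polynomial of degree $2r-2$. For $r=1$ it equals $1$. Writing $w=1-g^2$, we claim that on $[-1,1]$
$$\tfrac12\min\{r^2,1/w\}\le q(g)\le1/w.\tag7$$

The upper bound holds because $R\ge0$. If $|g|\le a$, then $R\le1/\cosh^21<1/2$, which gives the lower bound. As a polynomial in $g^2$, the function $R$ has a positive leading coefficient and only real roots, all at most $a^2$. It is therefore convex on $[a^2,1]$, and lies below its chord there. So for $|g|\ge a$,
$$1-R\ge\frac{w}{2(1-a^2)}\ge\frac{r^2w}2,$$
because $1-a^2=\tanh^2(1/r)\le r^{-2}$. This proves (7).

*Converting a test.* Let
$$\tau=\max\Big\{\sigma^2,\frac1{24n_P}\Big\},\qquad\Lambda=2\max\Big\{1,\frac1{r^2\tau}\Big\}.$$
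Since $1/\tau\le24L$, we have $\Lambda=O(1+L/k^2)$.

Suppose some test on a sample from $n_PP_X$ separates two sets of parameters $A_0,A_1$, with error at most $1/8$ at each of their members. We claim that one test on a sample from $\Lambda n_PP_X'$ separates them with error at most $1/3$, for all the marginals $P_X'$.

By Lemma 1, applied with a single test point, it suffices to treat a prior on pairs $\omega=(\theta,P_X')$ with $\theta\in A_0\cup A_1$. Let $J=\mathbb 1\{\theta\in A_1\}$, and apply Lemma 2 to the designs $n_PP_X$ and $\Lambda n_PP_X'$.

For either sign, $|c|=|\mathsf{Cov}(J,1\pm f_\omega)|\le\mathsf E(1\pm f_\omega)$. Hence $|c|\le1-|g|\le w$. If $\tau=\sigma^2$, the set $\{w<\tau\}$ is $P_X$-null. Otherwise, $c^2/w\le w\le1/(24n_P)$ on this set. On its complement, (7) gives $1/w\le\Lambda q(g)$. So by (3),
$$V\le\frac1{24}+\Lambda n_P\int c^2q(g)\,dP_X .\tag8$$

Next we bound $V'$ from below. If $r\ge2$, take $u(x,y)=c(x)\,q(g(x))\,(y-g(x))$ in (2). Given $\omega$, its first two moments are the $P_X'$-integrals of
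$$c\,q(g)(f_\omega-g)\qquad\text{and}\qquad c^2q(g)^2(1-2gf_\omega+g^2).$$
Both are even polynomials in the functions $f_\theta$, of degree at most $4r\le k$. So they may be integrated against $P_X$ instead. Using $0\le qw\le1$, we obtain
$$V'\ge\Lambda n_P\int\big(2c^2q-c^2q^2w\big)\,dP_X\ge\Lambda n_P\int c^2q(g)\,dP_X .$$
If $r=1$, the choice $u=yc(x)$ involves only degree $2$, and gives the same final bound.

With (8), this yields $V-V'\le1/24$. Integrating along $B(1-t,t)$ gives
$$B(0,1)\le B(1,0)+\tfrac1{24}\le\tfrac18+\tfrac1{24}=\tfrac16 .$$
The Bayes error is therefore at most $1/3$, as claimed. A majority vote over $O(\log(1/\epsilon))$ independent samples reduces the error to $\epsilon$. These samples can be obtained by randomly splitting one sample from $n'P_X'$.

*Converting the learner.* Given the target sample $S_Q$ and the test input $z$, let $F(\theta)$ be the expectation of $T(S_P\cup S_Q,z)$ over a sample $S_P$ from $n_PP_X$ with parameter $\theta$. Put $A_0=\{F\le1/8\}$ and $A_1=\{F\ge7/8\}$. These sets are separated by $T$ itself.

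Let $T'$ run the converted test for $(A_0,A_1)$ on its source sample, and predict $+1$ if the test selects $A_1$. There are finitely many possible pairs of sets, so $T'$ is measurable.

Let $e$ be the conditional probability, given $(S_Q,z)$, that $T$ disagrees with the Bayes label. If $e\le1/8$, then $\theta$ belongs to the set for that label, and $T'$ errs with probability at most $\epsilon$. Otherwise $T'$ errs with probability at most $1\le8e$. Multiplying by $|f_\theta(z)|$ and integrating proves the theorem. ∎

## C Proof for Sampling Costs

**Proof of Theorem 7.** The true marginals belong to $\mathcal C$, so every safe plan has risk at most $9\epsilon$. By Jensen's inequality and concavity, a Poisson sample of mean size $n/\sigma^2$ has expected cost at most $\mathfrak c(n/\sigma^2)\le\mathfrak c(n)/\sigma^2$. It remains to show that an optimal plan is safe.

Let $\mu$ be the design of an optimal plan. By Lemma 1, some learner $T$ has risk at most $\epsilon$ under $\mu$, for all $h$. Every pair $(P_X',Q_X')\in\mathcal C$ has disagreements within $2\kappa$ of the true ones. By (1), its design $\nu'=(n_PP_X'+n_QQ_X')/\sigma^2$ satisfies
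$$\operatorname{dist}(\mu/\sigma^2,\nu')\le4\kappa N/\sigma^2\le1/6 .$$
Theorem 4 gives one learner $T'$ whose risk under each such $\nu'$, with test marginal $Q_X$, is at most $2e^{1/2}\epsilon\le3.3\epsilon$.

To handle the test marginal $Q_X'$, we project onto $\mathcal H$. Let
$$\ell(S,h)=\int\big|T'(S,x)-\mathbb 1\{h(x)=1\}\big|\,Q_X(dx).$$
Choose $\hat h$ that minimizes $\ell(S,\cdot)$ over $\mathcal H$ up to $\epsilon/5$. This can be done measurably, using a countable $L_1(Q_X)$-dense subset of $\mathcal H$. By the triangle inequality, $Q_X(\hat h\ne h)\le2\ell(S,h)+\epsilon/5$.

When the truth is $h$ and the marginals are $(P_X',Q_X')$, the risk of $\hat h$ is therefore
$$b\,\mathbb E\,Q_X'(\hat h\ne h)\le2b\,\mathbb E\,\ell(S,h)+\epsilon/5+2\kappa\le6.6\epsilon+0.2\epsilon+2\epsilon\le9\epsilon .$$
So the optimal plan is safe. ∎
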